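# Minimax-Optimal Noisy Sorting in Polynomial Time under Pair-Dependent Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Noisy sorting asks for a ranking of $n$ items from random pairwise comparisons, each of which the better item wins with probability at least $1/2+\lambda$. When a fraction $p$ of the pairs is compared, the minimax Kendall error is of order $\min\{n/(p\lambda^2),n^2\}$. Efficient algorithms were known to approach this rate only in special cases, such as equal error rates or complete data with constant $\lambda$. We give a polynomial-time algorithm that attains the rate in the full model, with no logarithmic loss, for sampling with or without replacement. It does not need to know $\lambda$, and it remains optimal when some pairs have no margin at all. The algorithm solves symmetric zero-sum games between partial rankings, which are compared only on the pairs where they contradict each other. A variant also places every item within $O((\log n+1/\lambda)/(p\lambda^2))$ positions of its true rank, in time polynomial in $n$ for every $\lambda$.

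## 1 Introduction

Ranking from pairwise comparisons is a basic task in preference learning, voting and tournament design. One of its standard nonparametric models is *noisy sorting* [3, 18]. There is a hidden ranking, and the better item wins each comparison with probability at least $1/2+\lambda$. These probabilities are otherwise arbitrary and may differ from pair to pair. In classification, this condition is called bounded or Massart noise.

The statistical side of the problem is understood. Mao, Weed and Rigollet [18] showed that, with a fraction $p$ of the pairs compared, the minimax number of misordered pairs is of order $\min\{n/(p\lambda^2),n^2\}$. Their optimal estimator searches over exponentially many rankings. They also gave an efficient algorithm, which is analyzed for *equal* error rates and sampling with replacement, and which loses logarithmic factors. This left open whether the minimax rate of the full model is attainable in polynomial time.

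A related question concerns complete data. The algorithm of Braverman and Mossel [3] tolerates pair-dependent noise, but the exponent of its running time grows polynomially with $1/\lambda$. Hopkins, Kane, Lovett and Mahajan [13] asked for a procedure that runs in time polynomial in $1/\lambda$ and keeps the displacement of every item sublinear.

In this paper, we answer both questions affirmatively.

The main obstacle is that margins can be very uneven. An item that narrowly beats everyone may collect fewer wins than a middling item that always beats the lower half, so win counts are unreliable. Likelihood relaxations face a similar difficulty. A coarse approximation of the true ranking gives up a small fraction of the pairs, and those pairs may have margins of order $1$ while all others have margin $\lambda$.

Our method lets a candidate ranking abstain, and it compares two candidates only on the pairs where they make opposite claims. A coarse version of the truth then never loses in expectation, however uneven the margins are. The comparison is antisymmetric and affine in each candidate, so every compact convex family contains a candidate that no other beats. We compute such candidates on a multiscale tiling of the pairs (Sec. 3). We then prove that each pass halves a bound on the error until the minimax rate is reached (Sec. 4).

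**Related Work.** Table 1 lists the closest guarantees. For the full model with sparse data, the efficient guarantee known to us comes from agnostic learning of permutations [12]. It needs $\tilde O(n/(\varepsilon\lambda)^2)$ comparisons to misorder at most an $\varepsilon$ fraction of the pairs. We need $O(n/(\varepsilon\lambda^2))$, which is optimal. Near-optimal efficient methods also exist under strong stochastic transitivity [9], which we do not assume. App. A discusses further work and the origins of our tools.

**Contributions.** 1) We attain the minimax rate of noisy sorting in polynomial time, up to an absolute constant. 2) We prove a matching adaptive bound when some pairs have small or zero margin, and this bound survives a helpful adversary. 3) We bound the displacement of every item, with a running time whose exponent does not depend on $\lambda$.

**Table 1.** Guarantees for the Kendall error. A subscript $\lambda$ hides the dependence on $\lambda$.

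| Method | Error rates | Sampling | Error | Time |
|---|---|---|---|---|
| Optimal estimator [18] | pair-dependent | both schemes | $O(n/(p\lambda^2))$ | exponential |
| Maximum likelihood [3] | pair-dependent | all pairs | $O_\lambda(n)$ | $n^{\mathrm{poly}(1/\lambda)}$ |
| Multistage sorting [18] | equal | with replacement | $\tilde O_\lambda(n/p)$ | polynomial |
| Agnostic learning [12], then rounding | pair-dependent | with replacement | $\tilde O(n^{3/2}/(\lambda\sqrt p))$ | polynomial |
| **This paper** | pair-dependent | both schemes | $O(n/(p\lambda^2))$ | polynomial |

## 2 Preliminaries

Sec. 2.1 describes the model. Sec. 2.2 collects the three general facts that we use.

### 2.1 Noisy Sorting

Let $n\ge2$. A *ranking* is a bijection $\pi:[n]\to[n]$, where a smaller value means a better item. The true ranking is $\sigma$. The Kendall distance $K(\pi,\sigma)$ counts the pairs that $\pi$ and $\sigma$ order differently. The footrule distance is $F(\pi,\sigma)=\sum_i|\pi(i)-\sigma(i)|$. They satisfy $K\le F\le 2K$ [5].

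Item $i$ beats item $j$ with probability $P_{ij}=1-P_{ji}$, independently across comparisons. For $0<p\le1$, we consider the two sampling schemes of [18].

- **Without replacement.** Each pair is compared once with probability $p$, independently.
- **With replacement.** We compare $p\binom n2$ independent, uniformly random pairs.

For $0<\lambda\le1/2$, the number of pairs with margin below $\lambda$ is
$$m(\lambda)=\#\{(i,j):\sigma(i)<\sigma(j),\ P_{ij}<1/2+\lambda\}.$$
The classical model is the case $m(\lambda)=0$.

### 2.2 Basic Tools

Let $Y_{ij}$ be the number of wins of $i$ over $j$ minus the number of wins of $j$ over $i$. Then $\mathbb EY_{ij}=p(2P_{ij}-1)$. We write $W=Y-\mathbb EY$ for the noise.

**Exponential moments.** Take numbers $x_{ij}\in[-1,1]$, indexed by at most one orientation of each pair. Under either scheme,
$$\mathbb E\exp\Big(\sum x_{ij}W_{ij}\Big)\le\exp\Big(p\sum x_{ij}^2\Big).\tag{1}$$
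Indeed, $\sum x_{ij}Y_{ij}$ is a sum of independent variables $\zeta\in[-1,1]$ whose second moments add up to $p\sum x_{ij}^2$. Each satisfies $\mathbb Ee^\zeta\le1+\mathbb E\zeta+\mathbb E\zeta^2\le\exp(\mathbb E\zeta+\mathbb E\zeta^2)$.

**Sorting scores.** Let $\pi$ rank the items by increasing scores $r\in\mathbb R^n$. Monotone matchings on the line are optimal, so $\|\pi-r\|_t\le\|\sigma-r\|_t$ for $t\in\{1,\infty\}$. Therefore
$$\|\pi-\sigma\|_t\le2\|r-\sigma\|_t.\tag{2}$$

**Grothendieck's inequality** [16]. For every real matrix $Z$ and all Euclidean vectors $u_i,v_j$ of norm at most one,
$$\Big|\sum Z_{ij}\langle u_i,v_j\rangle\Big|\le2\max_{\epsilon_i,\epsilon'_j\in\{\pm1\}}\sum Z_{ij}\epsilon_i\epsilon'_j.\tag{3}$$

## 3 Brackets and Symmetric Games

This section develops the algorithm. We divide the pairs into tiles (Sec. 3.1), solve a game on each tile (Sec. 3.2), and combine the solutions (Sec. 3.3). Throughout,
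$$q=200,\qquad Q=q^2+5,\qquad R=4Q.$$
Two more absolute constants, a small $\delta$ and a large $D$, are fixed in Eq. (9).

### 3.1 A Multiscale Tiling

Fix a current ranking $\pi$ and an integer $w\ge1$. The *levels* are $s=w,2w,4w,\dots$. At level $s$, *cell* number $\alpha$ is the set of items with $\lceil\pi(i)/s\rceil=\alpha$.

A *tile of level $s$* is a product $I\times J$ of two nonempty cells whose numbers $\alpha,\alpha'$ satisfy
$$\alpha'-\alpha\ge q\quad\text{and}\quad\lceil\alpha'/2\rceil-\lceil\alpha/2\rceil<q.$$
Thus $\pi$ places the rows $I$ well before the columns $J$. A pair is *near* if neither of its orientations lies in a tile.

**Lemma 1 (Tiling).** The tiles are disjoint, and there are at most $qnw$ near pairs. At level $s$ there are at most $qn/s$ tiles, and each item is a row or column of at most $2q$ of them.

### 3.2 The Bracket Game

On a tile $I\times J$, we want to estimate the matrix of inversions
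$$H_{ij}=\mathbf 1\{\sigma(j)<\sigma(i)\}.$$
If $\pi$ is fairly accurate, the inversions are caused by a few misplaced rows and columns. The following family describes such matrices at low cost.

**Definition 1 (Templates and brackets).** A *template* is a matrix on $I\times J$ together with a representation
$$X_{ij}=a_i+b_j+\langle u_i,v_j\rangle,\qquad a_i,b_j\in[0,1],\quad\|u_i\|^2,\|v_j\|^2\le R.$$
Its *cost* is $c(X)=\sum_i(a_i+\|u_i\|^2)+\sum_j(b_j+\|v_j\|^2)$.

A *bracket* is a pair of templates $B=(L,U)$ with $0\le L\le U\le1$ entrywise. Its cost is $c(B)=c(L)+c(U)$, and its *width* is $\mathrm{wd}(B)=\sum_{ij}(U_{ij}-L_{ij})$. It is *valid* if $L$ and $U$ are $0/1$ matrices with $L\le H\le U$.

A bracket puts weight $L_{ij}$ on the claim that $j$ is better and weight $1-U_{ij}$ on the claim that $i$ is better. It abstains with the remaining weight. The *advantage* of $B$ over $B'$ counts only opposite claims:
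$$A_Y(B,B')=\sum_{(i,j)\in I\times J}Y_{ij}\big[(1-U_{ij})L'_{ij}-L_{ij}(1-U'_{ij})\big].$$
For a tile of level $s$ and a parameter $\mu>0$, the payoff is
$$\Phi(B,B')=A_Y(B,B')-\mu\big[\mathrm{wd}(B)+\delta s\,c(B)\big]+\mu\big[\mathrm{wd}(B')+\delta s\,c(B')\big].$$
It satisfies $\Phi(B,B')=-\Phi(B',B)$.

**Proposition 1 (Unbeaten brackets).** One can compute a bracket $\hat B=(\hat L,\hat U)$ such that $\Phi(\hat B,B')\ge-\mu/n^2$ for every bracket $B'$. The time is polynomial in $n$, $\mu$, $1/\mu$ and the number of comparisons.

We call such a bracket *unbeaten*. The next lemma bounds its error.

**Lemma 2 (Comparison with a valid bracket).** Suppose that $Y=M+W$, where $M$ is antisymmetric and $M_{ij}\ge0$ whenever $\sigma(i)<\sigma(j)$. Let $m_\tau$ count the pairs in a tile $\tau$ with $|M_{ij}|<\mu$. If $\hat B$ is unbeaten and $B^*$ is valid on $\tau$, then
$$\sum_{(i,j)\in\tau}|\hat L_{ij}-H_{ij}|\le m_\tau+2\,\mathrm{wd}(B^*)+\delta s\big[c(B^*)-c(\hat B)\big]+\frac{A_W(\hat B,B^*)}{\mu}+\frac1{n^2}.\tag{4}$$

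No upper bound on $M$ appears in (4). A pair on which $B^*$ abstains costs two units, whatever its margin. This is why brackets with a constant number of classes will suffice for every $\lambda$. The three statements above are proved in App. B.1.

### 3.3 The Algorithm

**Algorithm 1 (BracketSort).** The input is $Y$ and $p$. Start with the identity ranking $\pi$, and return it immediately if $p<1/n$. Otherwise, for $w=2^{\lceil\log_2n\rceil},\dots,4,2,1$, perform the following pass.

1. Build the tiles of $(\pi,w)$. On each tile, compute an unbeaten bracket with $\mu=D\sqrt{p/w}$.
2. For $(i,j)$ in a tile, put $h_{ij}=\hat L_{ij}$ and $h_{ji}=1-\hat L_{ij}$. For near pairs, put $h_{ij}=h_{ji}=1/2$.
3. Let $\pi'$ rank the items by increasing $r_i=1+\sum_{j\ne i}h_{ij}$.
4. If $F(\pi',\pi)\le2q^2nw$, replace $\pi$ by $\pi'$.

Return the final ranking $\hat\pi$.

Every pass uses the same data. Step 4 limits the damage from passes at resolutions finer than the data support, so $\lambda$ is never needed.

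## 4 Theoretical Analysis

Sec. 4.1 shows that BracketSort has optimal Kendall error. Sec. 4.2 bounds the displacement of individual items.

**Assumptions.** We work under two conditions.

**Assumption 1 (Weak stochastic transitivity).** $P_{ij}\ge1/2$ whenever $\sigma(i)<\sigma(j)$.

**Assumption 2 (Sampling with helpful edits).** The data are drawn under one of the schemes of Sec. 2.1. An adversary who sees the data may then add correct outcomes, and may delete or correct wrong ones.

We keep the notation $W$ for the noise before the edits. The observed matrix is then $Y=M+W$, where $M$ may depend on the data and satisfies
$$M_{ij}=-M_{ji}\ge p(2P_{ij}-1)\ge0\quad\text{whenever }\sigma(i)<\sigma(j).\tag{5}$$

### 4.1 Optimal Kendall Error

**Theorem 1 (Adaptive error bound).** BracketSort runs in time polynomial in $n$ and the number of comparisons. There is an absolute constant $C$ such that, under Assumptions 1 and 2, with probability at least $1-e^{-20n}$,
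$$K(\hat\pi,\sigma)\le F(\hat\pi,\sigma)\le C\inf_{0<\lambda\le1/2}\left\{\frac n{p\lambda^2}+m(\lambda)\right\}.$$

**Corollary 1 (Minimax optimality).** Let $0<\lambda\le1/4$ and $m_0\ge0$. Consider the models that satisfy Assumption 1 and $m(\lambda)\le m_0$. Under either sampling scheme, their minimax expected Kendall error is, up to absolute constants,
$$\min\left\{n^2,\ \frac n{p\lambda^2}+m_0\right\}.$$
BracketSort attains it for all $\lambda$ and $m_0$ simultaneously.

For $m_0=0$, this is the rate of [18]. Hence noisy sorting has no statistical–computational gap beyond a constant factor.

**Proof Sketch of Theorem 1.** Suppose that $F(\pi,\sigma)\le q^2nw$. On a tile of level $s$, call an item a *stray* if $\pi$ misplaces it by more than $s$. We construct a valid bracket whose cost is proportional to the number of strays. An item misplaced by $d$ is a stray only at levels $s<d$, and these levels sum to at most $2d$. The penalties in (4) therefore add up to a small fraction of $F(\pi,\sigma)$.

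Most of the noise in (4) is absorbed by the penalty on $\hat B$. At level $s$, the remainder contributes about $nw(w/s)^{1/4}$, which is summable over the levels. Only $e^{O(n)}$ tilings are compatible with the bound on $F(\pi,\sigma)$, so a union bound permits reuse of the data. As a result, the bound on $F$ halves as long as $w$ exceeds a constant multiple of $1/(p\lambda^2)+m(\lambda)/n$. The full proof is in Apps. B.2–B.4, and Corollary 1 is proved in App. B.5.

### 4.2 Displacement of Every Item

A small Kendall error still allows a few items to be far from their places. We repair these by running BracketSort on local windows and reinserting each item.

**Theorem 2 (Pointwise displacement).** Suppose that $m(\lambda)=0$ for a known $\lambda$, and that the data are sampled without replacement and are not edited. There is a randomized algorithm with running time polynomial in $n$ whose output satisfies, with probability at least $1-1/n$,
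$$\max_i|\hat\pi(i)-\sigma(i)|\le C'\,\frac{\log n+1/\lambda}{p\lambda^2}\qquad\text{and}\qquad K(\hat\pi,\sigma)\le\frac{C'n}{p\lambda^2}.$$
Here $C'$ is an absolute constant, and the polynomial does not depend on $\lambda$.

The proof is in App. B.6. For $p=1$, the displacement is $O(\lambda^{-2}\log n+\lambda^{-3})$, which answers the question of [13].

## 5 Concluding Remarks

We showed that the minimax rate of noisy sorting is attainable in polynomial time when error rates vary arbitrarily across pairs. Comparing partial rankings only where they conflict removes the effect of uneven margins, and antisymmetry makes the resulting selection problem convex.

**Limitations and Future Work.** Our constants are very large, and the algorithm solves many semidefinite programs. We have not implemented it. A practical method with the same guarantee would be valuable. We do not know whether the term $1/\lambda$ in Theorem 2 is needed. Our analysis also relies on uniformly sampled pairs, and it does not cover arbitrary comparison graphs.

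## Appendix A. Related Work

### A.1 Sorting and Ranking with Noise

When every pair can be compared, fast algorithms achieve logarithmic displacement if the error rate is below a fixed constant smaller than $1/2$ [15, 8]. Strong stochastic transitivity [19, 9] requires $P_{ij}$ to be monotone in both ranks. It makes expected win counts monotone in the ranking, a property that fails in our model.

Approximation schemes for minimum feedback arc set are known for tournaments [14] and for semirandom instances [17]. Their error is relative to the total number of upsets, which here can be a constant fraction of all comparisons. They therefore do not directly give the minimax rate. Refining a ranking at several distance scales appears in [14, 18] and, with actively chosen pairs, in [1].

### A.2 Origins of the Tools

Selecting an unbeaten point of an antisymmetric game is the principle behind maximal lotteries [7]. Estimation through antisymmetric pairwise tests also underlies ρ-estimators [2]. Our tiling is the interaction structure of the fast multipole method [10]. Rounding by weighted wins follows [4], and the use of Grothendieck's inequality for sparse random matrices follows [11]. Helpful adversaries are standard in semirandom models [6].

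## Appendix B. Proofs

### B.1 Tiles and Games

**Proof of Lemma 1.** Let $\pi(i)<\pi(j)$. Doubling the level replaces a cell number $\alpha$ by $\lceil\alpha/2\rceil$. The difference between the cell numbers of $j$ and $i$ is therefore nonincreasing in the level, and it is eventually zero. If it is at least $q$ at level $w$, then $(i,j)$ lies in exactly one tile. Otherwise $\pi(j)-\pi(i)<qw$, which holds for at most $qnw$ pairs.

Every tile has $q\le\alpha'-\alpha<2q$. So a cell is the row set of at most $q$ tiles and the column set of at most $q$ tiles. The last cell is never a row set, which leaves at most $n/s$ row sets at level $s$. ∎

**Proof of Proposition 1.** Represent a template by $a$, $b$ and the joint Gram matrix of its vectors. The brackets then form a compact convex set of polynomial diameter, described by linear and semidefinite constraints. In these variables, $\Phi$ is affine in each argument.

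Run projected online gradient ascent, using the reward function $\Phi(\cdot,B_t)$ at the iterate $B_t$. On a convex set of diameter $d$ with gradients of norm at most $g$, its regret after $T$ steps is $O(dg\sqrt T)$ [20]. Antisymmetry gives $\Phi(B_t,B_t)=0$. Hence the average $\hat B$ of the iterates satisfies, for all $B'$,
$$-\Phi(\hat B,B')=\frac1T\sum_t\big[\Phi(B',B_t)-\Phi(B_t,B_t)\big]\le O(dg/\sqrt T).$$
Polynomially many steps make the right side at most $\mu/n^2$.

Each projection is a convex program with an explicit strictly feasible point: take identity Gram matrices, $a=b=1/8$ for $L$, and $a=b=1/4$ for $U$. The ellipsoid method therefore computes feasible approximate projections to any inverse-polynomial accuracy in polynomial time, which suffices. ∎

**Proof of Lemma 2.** Put
$$e_{ij}=(1-\hat U_{ij})L^*_{ij}+\hat L_{ij}(1-U^*_{ij})\in[0,1].$$
Since $B^*$ is valid, $L^*_{ij}=1$ implies $M_{ij}\le0$, and $U^*_{ij}=0$ implies $M_{ij}\ge0$. Therefore
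$$A_M(\hat B,B^*)=-\sum|M_{ij}|e_{ij}\le-\mu\Big(\sum e_{ij}-m_\tau\Big).$$
Substituting this into $\Phi(\hat B,B^*)\ge-\mu/n^2$ gives
$$\sum e_{ij}+\mathrm{wd}(\hat B)\le m_\tau+\mathrm{wd}(B^*)+\delta s\big[c(B^*)-c(\hat B)\big]+\frac{A_W(\hat B,B^*)}\mu+\frac1{n^2}.$$
Finally, checking the three cases $(L^*_{ij},U^*_{ij})=(0,0),(1,1),(0,1)$ shows that
$$|\hat L_{ij}-H_{ij}|\le e_{ij}+(\hat U_{ij}-\hat L_{ij})+(U^*_{ij}-L^*_{ij}).$$
Summing over the tile proves (4). ∎

### B.2 Narrow Valid Brackets

Fix $(\pi,w)$. Write $d_i=|\pi(i)-\sigma(i)|$ and $F=\sum_id_i$. On a tile $\tau=I\times J$ of level $s_\tau$, an item of $I\cup J$ is a *stray* if $d_i>s_\tau$, and it is *settled* otherwise. Let $\beta_\tau$ be the number of strays.

**Lemma 3.** Every tile has a valid bracket $B^*_\tau=(L^*,U^*)$ with the following properties.

(a) Each of $I$ and $J$ splits into at most $Q$ classes, one of which consists of exactly its settled items. Both $L^*$ and $U^*$ are constant on products of classes.

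(b) $c(L^*)$ and $c(U^*)$ are at most $(R+1)\beta_\tau$.

(c) $\sum_\tau s_\tau\beta_\tau\le4qF$ and $\sum_\tau\mathrm{wd}(B^*_\tau)\le12F/q$.

*Proof.* Let the tile have level $s$, cell numbers $\alpha<\alpha'$, and $\beta$ strays. Define two disjoint *zones*,
$$\mathcal Z_I=\big((\alpha-2)s,(\alpha+1)s\big],\qquad\mathcal Z_J=\big((\alpha'-2)s,(\alpha'+1)s\big].$$
The true ranks of settled rows lie in $\mathcal Z_I$, and those of settled columns lie in $\mathcal Z_J$.

Cut the real line into at most $q^2$ intervals, each containing the true ranks of at most $\lceil\beta/q^2\rceil$ strays. Add four cuts so that each zone is a union of intervals. Assign to each stray the interval containing its true rank, and assign to each settled item its zone.

Set $L^*_{ij}=1$ if the set assigned to $j$ lies entirely before the set assigned to $i$, and $L^*_{ij}=0$ otherwise. Set $U^*_{ij}=0$ if the set assigned to $i$ lies entirely before the set assigned to $j$, and $U^*_{ij}=1$ otherwise. Then $L^*\le H\le U^*$. Grouping the strays by interval gives (a).

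For (b), give the settled classes the index $0$. Either matrix has the form $\chi(k_i,l_j)$, where $k_i,l_j$ are class indices, $\chi$ takes values in $\{0,1\}$, and $\chi(0,0)=0$. Put
$$a_i=\chi(k_i,0),\qquad b_j=\chi(0,l_j),\qquad u_i=\big(\chi(k_i,l)-\chi(k_i,0)-\chi(0,l)\big)_{l\ge1}.$$
Let $v_j$ be the $l_j$-th basis vector if $l_j\ge1$, and zero otherwise. This represents the matrix as a template, since $\|u_i\|^2\le4Q=R$. Settled items have cost zero, and each stray has cost at most $R+1$.

For (c), the levels below $d_i$ sum to at most $2d_i$. Lemma 1 then gives $\sum_\tau s_\tau\beta_\tau\le4qF$.

The width counts the pairs whose assigned sets intersect. These are of two kinds.

- *Two strays in the same interval.* A tile has at most $\beta^2/(2q^2)\le s\beta/q^2$ such pairs, because $\beta\le2s$. Their total over all tiles is at most $4F/q$.
- *A settled item and a stray $i$ whose true rank lies in that item's zone.* This forces $d_i>(q-2)s$. At a given level, $\sigma(i)$ lies in the zones of at most three cells, so $i$ contributes at most $3s$ such pairs. Summing over levels and items gives at most $6F/(q-2)\le8F/q$. ∎

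### B.3 Controlling the Noise

**Lemma 4.** There is an absolute constant $C_1$ such that the following holds with probability at least $1-e^{-20n}$.

Let $w$ be any value used by the algorithm with $pw\ge1$, and put $\theta=(pw)^{-1/2}$. Let $\pi$ be any ranking with $F(\pi,\sigma)\le q^2nw$. Then there are numbers $\xi_\tau\ge0$, one for each tile of $(\pi,w)$, with $\sum_\tau\xi_\tau\le C_1n$ and the following property. On a tile $\tau=I\times J$ of level $s$, with $S=s/w$, all $f\in[-1,1]^I$ and $g\in[-1,1]^J$ satisfy
$$\theta|f^\top Wg|\le4S\big(\|f\|_2^2+\|g\|_2^2\big)+\xi_\tau,\tag{6}$$
$$\theta|f^\top W\mathbf 1|\le4S\|f\|_1+\xi_\tau,\qquad\theta|\mathbf 1^\top Wg|\le4S\|g\|_1+\xi_\tau.\tag{7}$$
Here $W$ is restricted to the tile.

*Proof.* First fix $w$ and the tiling. On a tile of level $s$, put $k=\lfloor S^{1/4}\rfloor\ge1$, so that $k^4\le S\le16k^4$. A vector with entries in $[-1,1]$ is *coarse* if its entries are multiples of $1/k$, and *fine* if they are multiples of $1/k^2$.

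**Step 1: Test matrices.** Consider the following finite list of matrices $X$ with weights $\ell(X)$.

1. $X=fg^\top$ with $f,g$ coarse, and $\ell=S(\|f\|_2^2+\|g\|_2^2)$.
2. $X=f\mathbf 1^\top$ with $f$ coarse, and $\ell=S\|f\|_2^2$.
3. $X=\epsilon g^\top$ with $\epsilon$ a sign vector and $g$ fine, and $\ell=S\|g\|_2^2+2s$.

We also include types 2 and 3 with the roles of rows and columns exchanged. For a single coordinate,
$$\sum_{z\in\mathbb Z}e^{-Sz^2/k^2}\le1+\frac2{e^{k^2}-1}\le e^{2/k},\qquad\sum_{z\in\mathbb Z}e^{-Sz^2/k^4}\le\sum_{z\in\mathbb Z}e^{-z^2}\le2.$$
It follows that
$$\sum_Xe^{-\ell(X)}\le e^{4s/k}+2e^{2s/k}+2\cdot4^se^{-2s}\le5e^{4s/k}.$$
Define
$$G_\tau=\max_X\big\{\theta\langle W,X\rangle-\|X\|_{\mathrm F}^2/w-\ell(X)\big\}.$$
This is nonnegative, because the zero matrix is listed with weight zero.

The tiles are disjoint, $\theta\le1$, and $p\theta^2=1/w$. Bound each maximum by a sum, and apply (1) to every joint choice of one test matrix per tile. This gives
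$$\mathbb E\exp\Big(\sum_\tau G_\tau\Big)\le\prod_\tau5e^{4s_\tau/k_\tau}.$$
By Lemma 1 there are at most $2qn$ tiles, and
$$\sum_\tau s_\tau/k_\tau\le2qn\sum_{j\ge0}2^{-j/4}\le13qn.$$
By Markov's inequality, $\sum_\tau G_\tau\le56qn+t$ except with probability $e^{-t}$.

**Step 2: All tilings.** For a given $w$, the tiling is determined by the integers
$$z_i=\lceil\pi(i)/w\rceil-\lceil\sigma(i)/w\rceil.$$
They satisfy $\sum_i|z_i|\le F(\pi,\sigma)/w+n\le(q^2+1)n$. The number of such integer vectors is at most
$$e^{(q^2+1)n}\Big(\sum_{z\in\mathbb Z}e^{-|z|}\Big)^n\le e^{(q^2+2)n}.$$
There are at most $e^n$ values of $w$. With $t=(q^2+23)n$, the bound of Step 1 therefore holds for all the tilings at once, except with probability $e^{-20n}$.

Put $\xi_\tau=3G_\tau+20s_\tau/k_\tau$. Then $\sum_\tau\xi_\tau\le C_1n$ with $C_1=3(q^2+23)+428q$.

**Step 3: Arbitrary vectors.** Round each $f_i$ randomly to $0$ or $\operatorname{sign}(f_i)$, preserving its mean. The result $\hat f$ is coarse, and $\mathbb E\|\hat f\|_2^2=\|f\|_1$. Averaging the type 2 inequalities gives
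$$\theta f^\top W\mathbf 1\le G_\tau+2S\|f\|_1.$$
The same holds for $-f$ and for columns, which proves (7).

Next take any $y\in[-1,1]^I$. Round $y$ to a sign vector, and independently round $g$ to neighboring fine values $\hat g$, preserving means. Then $\mathbb E\|\hat g\|_2^2\le\|g\|_2^2+s/(4k^4)$. The type 3 inequalities give
$$\theta y^\top Wg\le G_\tau+2S\,\mathbb E\|\hat g\|_2^2+2s\le G_\tau+2S\|g\|_2^2+10s.\tag{8}$$

Finally, round $f$ and $g$ toward zero to coarse vectors $\tilde f$ and $\tilde g$, and write
$$f^\top Wg=\tilde f^\top W\tilde g+(f-\tilde f)^\top Wg+\tilde f^\top W(g-\tilde g).$$
Since $\|\tilde g\|_2^2\le s$, the type 1 inequality bounds $\theta$ times the first term by $G_\tau+2S(\|f\|_2^2+\|g\|_2^2)$. The vector $k(f-\tilde f)$ lies in $[-1,1]^I$, so (8) bounds $\theta$ times the second term by $(G_\tau+2S\|g\|_2^2+10s)/k$. The third term is symmetric. Adding these bounds, and repeating with $-f$, proves (6). ∎

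**Lemma 5.** Let $C_2=8Q^2(R+4)$. On a tile where (6) and (7) hold, every bracket $B=(L,U)$ satisfies
$$\theta\,|A_W(B,B^*_\tau)|\le C_2\big[S\big(c(B)+\beta_\tau\big)+\xi_\tau\big].$$

*Proof.* We drop the index $\tau$. Let $X$ be a template, and let $I',J'$ be a row class and a column class from Lemma 3. We first bound $\theta\,|\sum_{I'\times J'}W_{ij}X_{ij}|$.

The indicator of $J'$ is either the indicator of a set of strays, or $\mathbf 1$ minus such an indicator. Also $\|a\|_2^2\le\|a\|_1$. By (6) and (7), the terms $a_i$ therefore contribute at most $8S\|a\|_1+4S\beta+2\xi$. The terms $b_j$ are handled in the same way.

For the inner products, apply (3) to the matrix $\|u_i\|W_{ij}\|v_j\|$ on $I'\times J'$. Then apply (6) with $f_i=\pm\|u_i\|/\sqrt R$ on $I'$ and $g_j=\pm\|v_j\|/\sqrt R$ on $J'$, and with zeros elsewhere. The contribution is at most $8S(\sum\|u_i\|^2+\sum\|v_j\|^2)+2R\xi$. In total,
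$$\theta\,\Big|\sum_{I'\times J'}W_{ij}X_{ij}\Big|\le8S\big(c(X)+\beta\big)+(2R+4)\xi.$$

Now expand
$$A_W(B,B^*)=\sum W_{ij}L^*_{ij}-\sum W_{ij}U_{ij}L^*_{ij}-\sum W_{ij}L_{ij}(1-U^*_{ij}).$$
By Lemma 3(a), each of the three sums splits into at most $Q^2$ sums of the form just bounded, with $X=L^*$, $U$ and $L$, respectively. Hence
$$\theta|A_W(B,B^*)|\le Q^2\big[8S\big(c(B)+c(L^*)+3\beta\big)+(6R+12)\xi\big].$$
Lemma 3(b) completes the proof. ∎

### B.4 Proof of Theorem 1

The constants $C_1$ and $C_2$ depend only on $q$. We set
$$\delta=\frac1{4q^3(2R+3)+C_1},\qquad D=\frac{C_2}\delta.\tag{9}$$

If $p<1/n$, the error bound is trivial. Otherwise $\mu=O(1)$ and $1/\mu=O(n)$ in every pass. There are $O(\log n)$ passes with at most $n^2$ tiles each, so Proposition 1 gives the running time.

Work on the event of Lemma 4, which does not depend on $\lambda$. Fix $0<\lambda\le1/2$, and put
$$w^*=\max\left\{\frac{D^2}{4p\lambda^2},\ \frac{m(\lambda)}n\right\}>1.$$

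**Step 1: One pass halves the bound.** Suppose that $w\ge w^*$ and $F=F(\pi,\sigma)\le q^2nw$. We show that $F(\pi',\sigma)\le q^2nw/2$.

We have $pw\ge1$ and $\mu\le2p\lambda$. By (5), Lemma 2 applies, and $\sum_\tau m_\tau\le m(\lambda)\le nw$. Since $\theta\mu=D/w$, Lemma 5 gives
$$\frac{|A_W(\hat B,B^*_\tau)|}\mu\le\delta s_\tau\big(c(\hat B)+\beta_\tau\big)+\delta w\xi_\tau.$$
Substitute this into (4). The terms in $c(\hat B)$ cancel, and Lemma 3(b) leaves
$$\sum_{(i,j)\in\tau}|\hat L_{ij}-H_{ij}|\le m_\tau+2\,\mathrm{wd}(B^*_\tau)+(2R+3)\delta s_\tau\beta_\tau+\delta w\xi_\tau+n^{-2}.$$
Let $E$ be the sum of the left side over all tiles. By Lemma 3(c), Lemma 4 and (9),
$$E\le nw+\frac{24F}q+4q(2R+3)\delta F+\delta C_1nw+1\le(24q+3)nw.$$

Since $\sigma(i)=1+\sum_{j\ne i}\mathbf 1\{\sigma(j)<\sigma(i)\}$, Lemma 1 gives $\|r-\sigma\|_1\le2E+qnw$. By (2) and $q=200$,
$$F(\pi',\sigma)\le(98q+12)nw\le q^2nw/2.$$
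In particular $F(\pi',\pi)\le2q^2nw$, so the algorithm accepts $\pi'$.

**Step 2: All passes.** The bound $F(\pi,\sigma)\le q^2nw$ holds before the first pass, where $w\ge n$. Let $w_1$ be the first value of $w$ below $w^*$. By Step 1 and induction, $F(\pi,\sigma)\le q^2nw_1$ when that pass begins.

By the acceptance rule, this pass and all later ones move $\pi$ by at most $2q^2n(w_1+w_1/2+\cdots)\le4q^2nw_1$ in total. Therefore
$$F(\hat\pi,\sigma)\le5q^2nw^*.$$
This holds for every $\lambda$ on the same event, which proves the theorem. ∎

### B.5 Proof of Corollary 1

The upper bound follows from Theorem 1, since the failure event adds at most $n^2e^{-20n}\le1$ to the expected error. The lower bound for $m_0=0$ is due to [18]. We give a short argument that covers both terms.

For an integer $1\le k\le n/2$, form $\lfloor n/(2k)\rfloor$ blocks of $2k$ consecutively ranked items. Each block has $k$ *anchors* and $k$ *movers*. Place each mover before or after all anchors of its block, independently and uniformly. Movers on the same side are ordered by name. There are at least $n/4$ movers.

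An estimated ranking yields a guess for each mover's side, by majority over the anchors of its block. A wrong guess accounts for at least $k/2$ misordered pairs, and these pairs are distinct for distinct movers. If every guess errs with probability at least $c$, the expected error is at least $cnk/8$.

First give every pair margin exactly $\lambda$, and take $k=\lfloor\min\{n/2,1/(p\lambda^2)\}\rfloor$. Switching one mover affects at most $2k$ pairs. Under either scheme, each contributes at most $16p\lambda^2$ to the Kullback–Leibler divergence, for a total of at most $32$. By the Bretagnolle–Huber inequality, every guess errs with probability at least $e^{-32}/4$. This gives the lower bound $\Omega(\min\{n^2,n/(p\lambda^2)\})$.

If $m_0<n$, this already proves the claim. Otherwise take $k=\lfloor\min\{n/2,m_0/n\}\rfloor$. Give margin zero to the at most $nk\le m_0$ pairs inside blocks, and margin $\lambda$ to all others. The data are now independent of the movers' sides, which gives $\Omega(\min\{n^2,m_0\})$. ∎

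### B.6 Proof of Theorem 2

Put $\Delta^*=C_3(\log n+1/\lambda)/(p\lambda^2)$ for a large absolute constant $C_3$. We run stages $\Delta=n,n/2,n/4,\dots$ while $\Delta\ge\Delta^*$. A stage receives a ranking with $\|\pi-\sigma\|_\infty\le\Delta$ and halves this bound. The initial ranking is arbitrary.

**Step 1: Batches.** Let $p_0=p/30000$. Split the observed comparisons randomly into disjoint batches, setting the rest aside. Each pair goes to a *base batch* with overall probability $p_0$, and to the batch of stage $\Delta$ with overall probability $p_0\Delta^*/\Delta$. These probabilities sum to at most $3p_0=10^{-4}p$.

For large $C_3$, each of the following events fails with probability at most $1/(4n)$.

(A) For every item $i$ and stage $\Delta$, at most $\Delta/64$ items $j$ with $|\sigma(j)-\sigma(i)|\le5\Delta$ are paired with $i$ in any of the batches.

(B) Let $V$ be any set of at least $\Delta^*$ items whose true ranks lie in an interval of at most $3|V|$ integers. Let $\sigma_V$ be the true ranking within $V$. Then BracketSort, run on the base batch restricted to $V$, returns a ranking $\rho_V$ with $F(\rho_V,\sigma_V)\le C|V|/(p_0\lambda^2)$.

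For (A), the count has mean at most $\Delta/1000$, and a Chernoff bound applies because $\Delta\ge C_3\log n$. For (B), there are at most $n8^k$ such sets of size $k$, and Theorem 1 fails on each with probability at most $e^{-20k}$.

**Step 2: Windows.** Consider stage $\Delta$ and an item $i$. Let $V=\{j:|\pi(j)-\pi(i)|\le3\Delta\}$. Then $\Delta\le|V|\le7\Delta$. The true ranks in $V$ lie in an interval of at most $|V|+2\Delta\le3|V|$ integers, and they are all within $5\Delta$ of $\sigma(i)$.

Every item that $\pi$ places before $V$ is truly better than $i$, and every item placed after $V$ is truly worse. So if $o$ items precede $V$, then $\sigma(i)=o+\sigma_V(i)$.

Put $h=\Delta/16$ and $\varphi_t(x)=\max\{0,1-|x-t|/h\}$. Let $Y'$ be the outcome matrix of this stage's batch. For $t=1,\dots,|V|$, compute
$$T(t)=\sum_{j\in V}Y'_{ij}\,\varphi_t(\rho_V(j)).$$
Let $\hat t$ be the smallest $t$ with $T(t)>0$, or $|V|$ if there is none. Set $r_i=o+\hat t$. The stage returns the ranking by increasing $r_i$.

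**Step 3: The signs of $T$.** Condition on the base batch and the batches of earlier stages. Assume that they satisfy (A) and (B), and that $\|\pi-\sigma\|_\infty\le\Delta$. Every pair not yet used enters the current batch independently, with a common probability $p'\ge p_0\Delta^*/\Delta$ and a fresh outcome.

Suppose that $t\ge\sigma_V(i)+h$. Every $j$ with $\varphi_t(\sigma_V(j))>0$ is then worse than $i$. These weights sum to at least $h/2$, because at least one of $[t-h,t]$ and $[t,t+h]$ lies in $[1,|V|]$. By (A), the pairs already used carry weight at most $h/4$. With $\sigma_V$ in place of $\rho_V$, the conditional mean of $T(t)$ would therefore be at least $p'\lambda h/2$.

The function $\varphi_t$ is $(1/h)$-Lipschitz. By (B), using $\rho_V$ changes the mean by at most
$$\frac{p'F(\rho_V,\sigma_V)}h\le\frac{112\,Cp'}{p_0\lambda^2}\le\frac{p'\lambda h}4.$$
The last inequality holds because $\Delta\ge C_3/(p\lambda^3)$. So the conditional mean of $T(t)$ is at least $p'\lambda h/4$.

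We also have $\sum_j\varphi_t(\rho_V(j))^2\le3h$. Apply (1) to the unused pairs, with rate $p'$ and coefficients $-(\lambda/24)\varphi_t(\rho_V(j))$. For large $C_3$, this gives
$$\Pr\{T(t)\le0\}\le\exp(-p'\lambda^2h/192)\le n^{-10}.$$
Symmetrically, $\Pr\{T(t)\ge0\}\le n^{-10}$ when $t\le\sigma_V(i)-h$. Over all items, values of $t$ and stages, these failure probabilities sum to at most $1/(4n)$.

When all these signs are correct, $|r_i-\sigma(i)|\le h+1\le\Delta/4$ for every $i$. By (2), the new ranking has displacement at most $\Delta/2$. After the last stage, $\|\pi-\sigma\|_\infty\le\Delta^*$. This bound is trivial if there are no stages.

**Step 4: Both guarantees together.** Let $\pi_1$ be the output of BracketSort on all the data. Theorem 1 fails for it with probability at most $e^{-20n}\le1/(4n)$. Let $r_i$ be the point of $[\pi(i)-\Delta^*,\pi(i)+\Delta^*]$ closest to $\pi_1(i)$. This interval contains $\sigma(i)$, so
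$$|r_i-\sigma(i)|\le\min\{|\pi_1(i)-\sigma(i)|,\ 2\Delta^*\}.$$
Return the ranking by increasing $r_i$. By (2), its displacement is at most $4\Delta^*$, and its footrule error is at most $2Cn/(p\lambda^2)$. The total failure probability is at most $1/n$. The procedure makes $O(n\log n)$ calls to BracketSort, so it runs in polynomial time. ∎
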